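\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\Dn}{\mathbb D^n_{\geq 0}}
\newcommand{\cA}{\mathcal A}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}

\title{How Many Norms Are Needed to Certify Additive D-Stability?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single matrix measure can certify that $A-D$ is Hurwitz for all nonnegative diagonal~$D$ only if it is induced by an orthant-monotonic norm. We ask what is gained by allowing several norms, and a transient overshoot in each. Consider $n\times n$ matrices $A$ of spectral norm at most~$L$ such that every $A-D$ has stability margin at least one, and let the damping act on $r$ coordinates. For large $n$ and $L$ and any $2\leq r\leq n$, we construct such a matrix for which every norm, even with overshoot $L^{cn}$, handles at most a fraction $L^{-crn}$ of the dampings in the unit cube. Here $c>0$ is an absolute constant, and both exponents are optimal up to constant factors. In particular, certifying additive $D$-stability takes $L^{\Theta(n^2)}$ matrix measures in the worst case. For $r=1$, in contrast, $320L$ measures suffice in every dimension, and no smaller power of $L$ works in all dimensions.
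\end{abstract}

\begin{center}{\bf MSC classification numbers:} 15A60; 34D20; 93D09.\end{center}

\section{Introduction}

Write $\Dn$ for the cone of $n\times n$ nonnegative diagonal matrices. A matrix $A\in\R^{n\times n}$ is \emph{additively $D$-stable} if
\[
\dot x=Ax-Dx
\]
is asymptotically stable for each $D\in\Dn$~\cite{Cross}. When $A$ is the Jacobian of a reaction network at an equilibrium, this property excludes diffusion-driven instability for all diffusion coefficients. It consists of a continuum of eigenvalue conditions, so one would like a short certificate for it. The survey~\cite{Kushel} describes many sufficient conditions.

Matrix measures provide such a certificate. Wang and Li~\cite{WangLi} call a measure $\mu$ \emph{admissible} if $\mu(-D)\leq0$ for all $D\in\Dn$. For an admissible measure, the one inequality $\mu(A)<0$ gives
\begin{equation}\label{eq:one}
\mu(A-D)<0\quad\text{for all }D\in\Dn .
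\end{equation}
Ofir and Margaliot~\cite{OM} proved that the admissible measures are exactly those induced by orthant-monotonic norms, and that no other measure can satisfy~\eqref{eq:one}. They later developed an explicit non-absolute norm of this kind into a practical test~\cite{OM2}. They also observed in~\cite{OM} that~\eqref{eq:one} misses some additively $D$-stable matrices. Their example has a zero diagonal entry, so its stability margin is not uniform in~$D$.

To go further one must therefore relax~\eqref{eq:one}, and there are two natural ways to do so. One can use several measures, each responsible for part of $\Dn$. One can also let the norm of a solution overshoot before it decays. We study how far these relaxations reach for matrices that do have a uniform margin.

Let $\alpha(\cdot)$ denote the largest real part of an eigenvalue. For $L\geq1$ put
\[
\cA(n,L):=\{A\in\R^{n\times n}:\ \|A\|_2\leq L,\ \ \alpha(A-D)\leq-1\text{ for all }D\in\Dn\}.
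\]
Time is scaled here so that the margin is one, and $1/L$ is then the relative margin. Often only some of the species leak or diffuse. For $1\leq r\leq n$ and $d\in\R^r_{\geq0}$ we therefore write $D(d):=\diag(d_1,\dots,d_r,0,\dots,0)$. Let $N_r(A)$ be the least number of matrix measures $\mu_1,\dots,\mu_N$, induced by arbitrary norms, such that
\[
\min_j\mu_j(A-D(d))<0\quad\text{for all }d\in\R^r_{\geq0},
\]
and let $N(n,r,L):=\sup_{A\in\cA(n,L)}N_r(A)$. The theorem of~\cite{OM} describes the case $N_n(A)=1$.

\begin{Example}\label{ex:two}
Let $A\in\cA(2,L)$. Then $a_{11},a_{22}<0$. Depending on the sign of $a_{12}a_{21}$, a positive diagonal similarity makes the off-diagonal part of $A$ symmetric, skew-symmetric, or as small as we like. In each case the symmetric part of the resulting Hurwitz matrix is negative definite. Thus one diagonally scaled Euclidean norm suffices, and $N(2,r,L)=1$.
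\end{Example}

The situation in higher dimensions is very different. For large $n$ and $L$ and any $r\geq2$, Theorem~\ref{thm:lower} gives an explicit $A\in\cA(n,L)$ for which every norm handles only a fraction $L^{-crn}$ of the cube $[0,1]^r$, even if an overshoot of $L^{cn}$ is tolerated. Theorem~\ref{thm:upper} shows that both exponents have the right order. In the worst case, then, the best choice of norms improves on a uniform grid of Lyapunov equations only by a constant factor in the exponent. Two damped coordinates are needed for this: with one, the count is bounded independently of~$n$. Table~\ref{tab} collects the counts.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Case & Lower bound & Upper bound\\ \hline
$n=2$ & $1$ & $1$\\ \hline
$r=1$, $n\geq3$ & $c\sqrt L$; also $c_nL^{1-1/(n-1)}$ for odd $n$ & $320L$\\ \hline
$r\geq2$, $n\geq3$, $L\geq L_0$ & $L^{crn}$ & $L^{Crn}$\\ \hline
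\end{tabular}
\medskip
\caption{Bounds on $N(n,r,L)$. The positive constants $c,C,L_0$ are absolute, and $c_n$ depends only on $n$.}\label{tab}
\end{table}

It is classical that a time-varying system may be unstable although all its frozen systems are stable; see~\cite{JR}. Subdividing a parameter set is a standard method in robust stability~\cite{BBB}. The closest lower bounds that we know are those of Mason, Boscain and Chitour~\cite{MBC} and of Ahmadi and Jungers~\cite{AJ}. They show that a common Lyapunov function, when it exists, may have to be arbitrarily complicated. Here each norm may be arbitrarily complicated and we count the norms. For multiplicative $D$-stability, a qualitative characterization of robustness by $D$-dependent Lyapunov matrices appears in~\cite{CS}. We know of no earlier bounds on $N(n,r,L)$.

The difficulty in the lower bound is that each parameter enters through one diagonal entry, and that stability must hold on the whole cone $\Dn$. Our construction uses a known principle of robust control: time-varying gains can move energy between frequencies, whereas constant gains cannot~\cite{Shamma,PT}. The upper bound for $r=1$ uses a conformal map of a slit plane, as in Tannenbaum's treatment of gain margins~\cite{Tan}.

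We write $\ii$ for the imaginary unit, $e^j$ for the $j$th unit vector, $|x|_2$ for the Euclidean norm, and $\rho(\cdot)$ for the spectral radius. Given a norm on $\R^n$, the induced matrix norm is $\|\cdot\|$ and the induced measure is $\mu(B):=\lim_{h\to0^+}(\|I+hB\|-1)/h$. Section~\ref{sec:pre} collects the known facts that we need. The results are stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:con} lists open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Matrix measures and overshoot}

The \emph{overshoot} of $B$ in a given norm is $\sup_{t\geq0}\|e^{tB}\|$. Since $\|e^{tB}\|\leq e^{t\mu(B)}$, it equals one when $\mu(B)<0$. If $B$ and $B'$ both have overshoot at most $K$ in the same norm, then
\begin{equation}\label{eq:rho}
\rho(e^{tB}e^{t'B'})\leq K^2\quad\text{for all }t,t'\geq0 .
\end{equation}
This condition does not mention the norm, and both of our lower bounds on $N(n,r,L)$ rest on it.

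A norm is \emph{orthant-monotonic} if setting a coordinate of a vector to zero never increases its norm (see~\cite{OM} for equivalent definitions). A norm is \emph{quadratic} if it has the form $(x^\top Px)^{1/2}$ with $P$ positive definite. In that case $\mu(B)<0$ if and only if $x^\top PBx<0$ for all $x\neq0$.

\subsection{Submatrices and padding}

A $k\times k$ principal submatrix of $A\in\cA(n,L)$ lies in $\cA(k,L)$. To see this, put a damping $d$ on the other coordinates and let $d\to\infty$. Then $d^{k-n}\det(sI-A+D)$ converges locally uniformly to the characteristic polynomial of the damped submatrix. By Hurwitz's theorem, the limit has no zero in $\re s>-1$.

Conversely, $A\oplus(-1)\in\cA(n+1,L)$, and passing to an invariant subspace cannot increase a matrix measure. Hence $N(n,r,L)$ is nondecreasing in $n$. It is clearly nondecreasing in $r$ and~$L$.

\subsection{Two frequency-domain tools}

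The first tool is the strict bounded real lemma, a case of the Kalman--Yakubovich--Popov lemma~\cite{Rantzer}.

\begin{Lemma}\label{lem:br}
Let $B$ be a real Hurwitz matrix, let $b,c$ be real vectors, and suppose that $\sup_{\nu\in\R}|c^\top(\ii\nu I-B)^{-1}b|<\gamma$. Then there is a positive definite $P$ such that
\[
2x^\top P(Bx+bw)<\gamma w^2-\gamma^{-1}(c^\top x)^2\quad\text{for all real }(x,w)\neq0 .
\]
\end{Lemma}

The second is the Schwarz--Pick inequality: a holomorphic map $u$ from $\{\re s>-1\}$ to the open right half-plane satisfies
\begin{equation}\label{eq:pick}
\frac{|u(s)-u(s_0)|^2}{\re u(s)\,\re u(s_0)}\leq\frac{|s-s_0|^2}{(1+\re s)(1+\re s_0)} .
\end{equation}

\section{Main results}\label{sec:main}

\subsection{An additively $D$-stable matrix that needs many norms}

We have not tried to optimize the numerical constants in the following theorem.

\begin{Theorem}\label{thm:lower}
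Let $n\geq1000$, $L\geq10^6$ and $2\leq r\leq n$. There is $A\in\cA(n,L)$ such that, for every norm on $\R^n$, the set
\[
\mathcal E:=\Big\{d\in[0,1]^r:\ \sup_{t\geq0}\|e^{t(A-D(d))}\|\leq L^{n/100}\Big\}
\]
has volume at most $L^{-rn/500}$. In particular, $N(n,r,L)\geq L^{rn/500}$.
\end{Theorem}

The matrix describes a ring containing two chains. One chain passes only low frequencies, and the other amplifies only frequencies near a large number $\omega$. No single frequency survives a round trip, whatever the constant damping. A small change of damping at the two junctions, however, converts one frequency into the other.

\begin{IEEEproof}
Steps 1--4 hold for any integers $m,p\geq1$ and any $\omega\geq300$. Put $n':=3m+2p$.

\emph{Step 1: the ring.} Consider $2m+2$ blocks
\[
\dot x^k=F_kx^k+b_kc_{k-1}^\top x^{k-1},\qquad k\bmod 2m+2 .
\]
In cyclic order they are a bank $U$, then $m$ oscillators, then a bank $V$, then $m$ lags:
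\begin{align*}
\text{bank:}\quad&F_k=-2I_p,&&b_k=c_k=v:=p^{-1/2}[1\ \cdots\ 1]^\top,\\
\text{oscillator:}\quad&F_k=\begin{bmatrix}-2&\omega\\-\omega&-2\end{bmatrix},&&b_k=\begin{bmatrix}0\\ \omega/4\end{bmatrix},\quad c_k=\begin{bmatrix}1\\0\end{bmatrix},\\
\text{lag:}\quad&F_k=-2,&&b_k=c_k=1 .
\end{align*}
Let $A_0\in\R^{n'\times n'}$ be the system matrix, with the $2p$ bank coordinates listed first. Its block diagonal part has spectral norm at most $\omega+2$. The remainder has one nonzero block in each block row and block column, so it has spectral norm $\omega/4$. Thus $\|A_0\|_2\leq2\omega$.

\emph{Step 2: stability.} Fix a nonnegative diagonal $D$ and $s$ with $\re s\geq-1$. Put
\[
\zeta_j:=s+2+d_j,\qquad Q_k:=(sI-F_k+D_k)^{-1},\qquad g_k:=c_k^\top Q_kb_k ,
\]
where $D_k$ is the part of $D$ in block $k$. The Hermitian part of $sI-F_k+D_k$ is at least $I$, so $Q_k$ exists and $\|Q_k\|_2\leq1$. Hence $|g_k|\leq1$ for banks and lags, and $|g_k|\leq\omega/4$ for oscillators. For a lag with coordinate $j$, and for an oscillator with coordinates $j,j+1$, we have respectively
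\[
g_k=\frac1{\zeta_j},\qquad g_k=\frac{\omega^2/4}{\zeta_j\zeta_{j+1}+\omega^2}.
\]
If $|\im s|\geq\omega/2$, every lag has $|g_k|\leq2/\omega$. If $|\im s|\leq\omega/2$, then $\re(\zeta_j\zeta_{j+1})\geq-\omega^2/4$, so every oscillator has $|g_k|\leq1/3$.

Let $G_{\rm o}$ and $G_{\rm l}$ be the products of the $g_k$ over the oscillators and over the lags, and let $\ell:=g_UG_{\rm o}g_VG_{\rm l}$. In both cases
\[
|\ell|\leq|G_{\rm o}G_{\rm l}|\leq1/2 .
\]
If $(sI-A_0+D)x=0$, the numbers $y_k:=c_k^\top x^k$ satisfy $x^k=Q_kb_ky_{k-1}$. Going around the ring gives $y_k=\ell y_k$, so $x=0$. We conclude that $A_0\in\cA(n',2\omega)$.

The same elimination, with a right-hand side supported in one bank, gives these blocks of $R:=(sI-A_0+D)^{-1}$:
\begin{gather}
R_{UV}=\frac{G_{\rm l}}{1-\ell}Q_Uvv^\top Q_V,\qquad
R_{VU}=\frac{G_{\rm o}}{1-\ell}Q_Vvv^\top Q_U,\label{eq:blocks}\\
R_{UU}=Q_U+\frac{G_{\rm o}g_VG_{\rm l}}{1-\ell}Q_Uvv^\top Q_U .\nonumber
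\end{gather}
In particular $\|R_{UU}\|_2\leq2$, and likewise $\|R_{VV}\|_2\leq2$.

\emph{Step 3: a trace computed in two ways.} Let $D,D'$ be diagonal with entries in $[0,1]$, and equal outside the banks. Write $\Delta:=D'-D=\diag(\delta_j)$. Suppose that $B=A_0-D$ and $B'=A_0-D'$ satisfy~\eqref{eq:rho} for some $K\geq1$. In this step and the next we show that, for $W=U$ or for $W=V$,
\begin{equation}\label{eq:close}
\sum_{j\in W}\delta_j^2\leq\beta^2:=12000\,n'^2K\omega^4(300/\omega)^{m/2}.
\end{equation}

Take $s\in[1,2]$ and $s'\in\ii\omega+[1,2]$, and put $\sigma:=s'-s$, so that $|\sigma|\leq2\omega$. Unprimed quantities from Step~2 refer to $(s,D)$ and primed ones to $(s',D')$. By~\eqref{eq:rho},
\[
|\tr(RR')|=\Big|\int_0^\infty\!\!\int_0^\infty e^{-st-s't'}\tr(e^{tB}e^{t'B'})\,dt\,dt'\Big|\leq n'K^2 .
\]
The resolvent identities $R-R'=R(\sigma I+\Delta)R'=R'(\sigma I+\Delta)R$ give
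\begin{align*}
\tr(\Delta R\Delta R')&=\tr(\Delta(R-R'))-\sigma\tr(R'\Delta R)\\
&=\tr(\Delta(R-R'))-\sigma\tr(R-R')+\sigma^2\tr(RR').
\end{align*}
The first term has modulus at most $8p$, by the bounds on the diagonal blocks. The eigenvalues of $R$ and $R'$ have modulus at most $1/2$. Therefore
\begin{equation}\label{eq:tr1}
|\tr(\Delta R\Delta R')|\leq8p+2\omega n'+4\omega^2n'K^2 .
\end{equation}

Now expand the same trace over pairs of banks. The pairs $(U,U)$ and $(V,V)$ contribute at most $4p$ each in modulus. Using~\eqref{eq:blocks} for the other two pairs, we get
\begin{equation}\label{eq:tr2}
\Big|\tr(\Delta R\Delta R')-\frac{G_{\rm l}G'_{\rm o}+G_{\rm o}G'_{\rm l}}{(1-\ell)(1-\ell')}\,\phi_U\phi_V\Big|\leq8p,
\qquad\phi_W:=\frac1p\sum_{j\in W}\frac{\delta_j}{\zeta_j\zeta'_j}.
\end{equation}
Here $\zeta_j\in[3,5]$ and $\zeta'_j\in\ii\omega+[3,5]$, so $|\zeta'_j\zeta'_{j+1}+\omega^2|\leq25+10\omega\leq15\omega$. It follows that
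\begin{equation}\label{eq:gains}
|G_{\rm l}|\geq5^{-m},\qquad|G'_{\rm o}|\geq(\omega/60)^m,\qquad|G_{\rm o}G'_{\rm l}|\leq1/3 .
\end{equation}
The coefficient of $\phi_U\phi_V$ in~\eqref{eq:tr2} thus has modulus at least $\frac49\cdot\frac23(\omega/300)^m$. Since $16p+2\omega n'\leq\omega^2n'$, combining~\eqref{eq:tr1} and~\eqref{eq:tr2} yields
\begin{equation}\label{eq:min}
\min\{|\phi_U|,|\phi_V|\}\leq\gamma:=5\sqrt{n'}\,\omega K(300/\omega)^{m/2}.
\end{equation}

\emph{Step 4: extracting a sum of squares.} The terms of $\phi_W$ may cancel, so we use several pairs $(s,s')$. Consider the $3\times7$ grid
\[
s\in\{1,\tfrac32,2\},\qquad s'\in\ii\omega+\{1,\tfrac76,\dots,2\}.
\]
Label each point by a bank that attains the minimum in~\eqref{eq:min}. For each of the seven values of~$s'$, two values of $s$ have the same label. There are only six choices of a label and a pair of values of~$s$. Hence there are a bank $W$ and a rectangle $\{s_1,s_2\}\times\{s'_1,s'_2\}$ on which $|\phi_W|\leq\gamma$, with $s_2-s_1\geq1/2$ and $s'_2-s'_1\geq1/6$.

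Since $\sigma=\zeta'_j-\zeta_j-\delta_j$,
\[
\sigma\phi_W=\frac1p\sum_{j\in W}\Big(\frac{\delta_j}{\zeta_j}-\frac{\delta_j}{\zeta'_j}-\frac{\delta_j^2}{\zeta_j\zeta'_j}\Big).
\]
Take the alternating sum over the four corners of the rectangle. Its modulus is at most $8\omega\gamma$. The first two terms in the parentheses each depend on only one of $s,s'$, so they cancel, and the alternating sum equals
\[
\frac1p\sum_{j\in W}\delta_j^2\cdot\frac{s_2-s_1}{\zeta_j(s_1)\zeta_j(s_2)}\cdot\frac{-(s'_2-s'_1)}{\zeta'_j(s'_1)\zeta'_j(s'_2)} .
\]
In each summand the first fraction is real and at least $1/50$. The second has real part at least $\frac16(\omega^2-25)/(\omega^2+25)^2\geq1/(12\omega^2)$. Thus $\sum_{j\in W}\delta_j^2\leq4800\,p\,\omega^3\gamma$. As $2p\leq n'$, this proves~\eqref{eq:close}.

\emph{Step 5: the volume.} Choose
\[
m=\lfloor n/6\rfloor,\qquad p=\min\{\lfloor r/2\rfloor,\lfloor n/4\rfloor\},\qquad\omega=L/2,\qquad K=L^{n/100}.
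\]
Then $n'\leq n$ and $r/5\leq p\leq r/2$. Let $A:=A_0\oplus(-I_{n-n'})\in\cA(n,L)$. Our assumptions give $600/L\leq L^{-1/2}$, $12000\leq L$ and $n^2\leq L^{n/1000}$, so
\begin{equation}\label{eq:beta}
(4\beta)^2\leq L^{\,n/1000+n/100+21/4-n/24}\leq L^{-n/50}.
\end{equation}

Fix a norm, and fix the coordinates of $d$ that lie outside the banks. Any two points of the resulting slice of the closed set $\mathcal E$ satisfy~\eqref{eq:rho}, and this remains true for the diagonal block corresponding to $A_0$. If the slice is nonempty, pick a point in it. By~\eqref{eq:close}, every other point of the slice is within $\beta$ of this one in all coordinates of $U$, or in all coordinates of~$V$. The slice therefore has volume at most
\[
2(2\beta)^p\leq(4\beta)^p\leq L^{-rn/500}.
\]
Fubini's theorem gives the same bound for $\mathcal E$. Finally, $\mu(A-D(d))<0$ implies $d\in\mathcal E$ for $d\in[0,1]^r$, so covering the cube takes at least $L^{rn/500}$ measures.
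\end{IEEEproof}

Steps 3 and 4 use only~\eqref{eq:rho}. For $r=2$ each bank is a single coordinate, and a difference of $L^{-n/100}$ in both of them contradicts~\eqref{eq:close}, by~\eqref{eq:beta}. This proves that switching an exponentially small damping on and off can destroy stability.

\begin{Corollary}
Let $n\geq1000$, $L\geq10^6$ and $D=L^{-n/100}\diag(1,1,0,\dots,0)$. There are $A\in\cA(n,L)$ and $t,t'\geq0$ such that $\rho(e^{tA}e^{t'(A-D)})>L^{n/50}$.
\end{Corollary}

In an orthant-monotonic norm, a large overshoot occurs with no damping at all.

\begin{Example}
Take $A_0$ with $p=1$, and let $K$ be its overshoot in an orthant-monotonic norm~$|\cdot|$. As in the proof of~\cite[Lemma~1]{OM}, every matrix $M$ satisfies $|M_{jk}|\,|e^j|\leq|Me^k|\leq\|M\|\,|e^k|$. Hence $|(e^{tA_0})_{12}(e^{t'A_0})_{21}|\leq K^2$ for all $t,t'\geq0$. Take Laplace transforms at $s=1$ and $s'=1+\ii\omega$. By~\eqref{eq:blocks} and~\eqref{eq:gains},
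\[
K^2\geq\frac2{27}\,3^{-m}\cdot\frac{(\omega/60)^m}{3\omega^2},\qquad\text{so}\qquad K\geq\frac{(\omega/180)^{m/2}}{7\omega}.
\]
For fixed $n=3m+2$ and $L=2\omega$, this bound has order $L^{(n-8)/6}$.
\end{Example}

\subsection{Matching upper bounds}

The next result shows that neither exponent in Theorem~\ref{thm:lower} can be improved by more than a constant factor.

\begin{Theorem}\label{thm:upper}
Let $A\in\cA(n,L)$. Then $\|e^{t(A-D)}\|_2\leq(9L)^n$ for all $t\geq0$ and $D\in\Dn$. Moreover $N_r(A)\leq(9L)^{(4n+2)r}$, and quadratic norms suffice for this bound.
\end{Theorem}

\begin{IEEEproof}
Let $B:=A-D$, whose symmetric part is at most $LI$. For real $\nu$ put
\[
R_0:=((2L+\ii\nu)I-B)^{-1},\qquad M:=I-2LR_0=(\ii\nu I-B)R_0 .
\]
Then $\|R_0\|_2\leq1/L$ and $\|M\|_2\leq3$. The eigenvalues of $M$ are $(\ii\nu-\lambda)/(2L+\ii\nu-\lambda)$ with $\re\lambda\leq-1$, so they have modulus at least $1/(3L)$. Thus
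\[
\|M^{-1}\|_2\leq\|M\|_2^{n-1}/|\det M|\leq\Gamma:=(9L)^n/3 .
\]
Since $(\ii\nu I-B)^{-1}=M^{-1}R_0$, Plancherel's theorem gives
\begin{equation}\label{eq:energy}
\int_0^\infty|e^{tB}x|_2^2\,dt\leq\Gamma^2\int_0^\infty e^{-4Lt}|e^{tB}x|_2^2\,dt\leq\frac{\Gamma^2}{2L}|x|_2^2 .
\end{equation}
Integrating $\frac d{dt}|e^{tB}x|_2^2\leq2L|e^{tB}x|_2^2$ now gives $\|e^{tB}\|_2^2\leq1+\Gamma^2$. This proves the first claim.

Put $H:=(9L)^{2n}$ and $T:=5HL^2$. Split $[0,\infty)$ into $[T,\infty)$ and intervals of length at most $1/(4H)$. This takes at most $20H^2L^2+2\leq(9L)^{4n+2}$ intervals. It remains to find one quadratic norm for each product of $r$ such intervals.

Given a product, split $x$ into the vector $z$ of coordinates whose interval is $[T,\infty)$ and the vector $y$ of all the others. Let $B_1$ be the principal submatrix of $A-D(d)$ that corresponds to $y$, with $d$ at the lower corner of the product. The estimate~\eqref{eq:energy} applies to $B_1$, so the solution of $PB_1+B_1^\top P=-I$ satisfies $\|P\|_2\leq H$. For any damping in the product, the derivative of $y^\top Py+H|z|_2^2$ is then at most
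\[
-\tfrac12|y|_2^2+4HL|y|_2|z|_2-2H(T-L)|z|_2^2 .
\]
This is negative definite because $T-L>4HL^2$.
\end{IEEEproof}

\subsection{A single damped coordinate}

Theorem~\ref{thm:lower} requires $r\geq2$, and this cannot be avoided. Throughout this subsection $E:=\diag(1,0,\dots,0)$.

\begin{Theorem}\label{thm:one}
For all $n\geq2$ and $L\geq1$ we have $N(n,1,L)\leq320L$, and quadratic norms suffice for this bound.
\end{Theorem}

\begin{IEEEproof}
Write $A=\begin{bmatrix}a&c^\top\\b&A_2\end{bmatrix}$ with $a$ scalar, and put
\[
f(s):=c^\top(sI-A_2)^{-1}b,\qquad h(s):=s-a-f(s).
\]
These functions are holomorphic in $\re s>-1$, and $\det(sI-A+dE)=(h(s)+d)\det(sI-A_2)$. Hence $h$ omits $(-\infty,0]$ on this half-plane. For $|s|\geq3L$ we have $|f(s)|\leq L/2$ and $|h(s)-s|\leq3L/2$. In particular, $\Lambda:=h(3L)\in[3L/2,9L/2]$.

The principal root $u:=\sqrt{h/\Lambda}$ has positive real part, and $u(3L)=1$. For $s=\ii\nu$ with $|\nu|\leq3L$, inequality~\eqref{eq:pick} gives $|u-1|^2\leq6L\re u$. Consequently
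\begin{equation}\label{eq:u}
\re u\geq\frac{1+|u|^2}{8L},\qquad|u|\leq8L .
\end{equation}

We claim that for $d=\Lambda t^2$ with $0<t\leq9L$,
\begin{equation}\label{eq:dist}
|h(\ii\nu)+d|\geq\tfrac3{64}\,t(1+t^2)\quad\text{for all }\nu\in\R .
\end{equation}
Suppose first that $|\nu|\leq3L$. Then $|h+d|=\Lambda|u+\ii t|\,|u-\ii t|$, and one of the last two factors is at least $t$. If $|u|\geq t/2$, both are at least $\re u\geq(1+t^2)/(32L)$. If $|u|<t/2$, both are at least
\[
\max\Big\{\frac1{8L},\frac t2\Big\}\geq\max\Big\{\frac1{8L},\frac{t^2}{18L}\Big\}\geq\frac{1+t^2}{26L}.
\]
Since $\Lambda\geq3L/2$, this gives~\eqref{eq:dist}. For $|\nu|\geq3L$ we have instead
\[
|h+d|\geq\tfrac12|\ii\nu+d|\geq\tfrac12\max\{3L,\tfrac32Lt^2\}\geq\tfrac12L(1+t^2)\geq\tfrac1{18}t(1+t^2).
\]

The $(1,1)$ entry of $(sI-A+dE)^{-1}$ is $1/(h(s)+d)$. By~\eqref{eq:dist}, we may apply Lemma~\ref{lem:br} to $A-dE$ with both vectors equal to $e^1$ and $\gamma^{-1}=t(1+t^2)/22$. Taking $w=(d-d')x_1$, we obtain one quadratic norm with $\mu(A-d'E)<0$ whenever $|d'-d|\leq\gamma^{-1}$.

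Start at $d=81L^2\Lambda$ and repeatedly replace $d$ by $d-\gamma^{-1}$. The function $\theta(d):=\arctan\sqrt{d/\Lambda}$ is concave, with derivative $1/(2\Lambda t(1+t^2))$. Each step that leaves $d$ positive therefore lowers $\theta$ by at least $1/(44\Lambda)\geq1/(198L)$. Hence at most $99\pi L+1$ norms cover $[0,81L^2\Lambda]$.

One more norm covers all larger $d$. By~\eqref{eq:u} and the bound on $f$ for $|s|\geq3L$, we have $\sup_\nu|f(\ii\nu)|\leq4L+64L^2\Lambda<\gamma_0:=70L^2\Lambda$. Take $P$ from Lemma~\ref{lem:br} for $(A_2,b,c,\gamma_0)$, and write $x=(x_1,z)$. For $x\neq0$, the derivative of $x_1^2+z^\top Pz$ is less than
\[
2(a-d)x_1^2+2x_1c^\top z+\gamma_0x_1^2-\gamma_0^{-1}(c^\top z)^2\leq2(a-d+\gamma_0)x_1^2 .
\]
This is nonpositive for $d\geq81L^2\Lambda$. In total we have used at most $99\pi L+2\leq320L$ norms.
\end{IEEEproof}

Our last theorem shows that the power of $L$ in Theorem~\ref{thm:one} is the smallest one valid in all dimensions. It also shows that Example~\ref{ex:two} has no analogue for $n=3$: no fixed number of measures is enough there.

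\begin{Theorem}\label{thm:onelow}
For each odd $n\geq3$ there is $c_n>0$ such that $N(n,1,L)\geq c_nL^{1-1/(n-1)}$ for all $L\geq1$.
\end{Theorem}

We build a slow oscillator whose frequency depends on the damping while its decay rate stays very small. Switching every quarter period then produces the classical parametric resonance.

\begin{IEEEproof}
Write $n=2J+3$. Constants in this proof may depend on $n$.

\emph{Step 1: choice of parameters.} If $J\geq1$, there are points $v_1,\dots,v_J$ in the sector $0<\arg v<2\pi/3$ and weights $\tau_j\geq0$ such that
\begin{equation}\label{eq:mom}
\sum_j\tau_j\im v_j=1,\qquad\sum_j\tau_j\im v_j^k=0\quad(2\leq k\leq J).
\end{equation}
This is clear for $J=1$. For $J\geq2$, the origin lies in the convex hull of the vectors $(\im v^2,\dots,\im v^J)$ with $v$ in the sector. Otherwise some nonzero real polynomial $\sum_{k=2}^Jc_kv^k$ would have nonnegative imaginary part on the sector. That fails for small $v$, because the lowest term dominates and $\sin k\vartheta$ takes both signs on $(0,2\pi/3)$ when $k\geq2$. Carath\'eodory's theorem and a rescaling of the weights now give~\eqref{eq:mom}.

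Write $v_j=(\kappa_j-\ii\beta_j)^{-2}$ with $0<\beta_j<\sqrt3\,\kappa_j$, and put $w_j:=\beta_j\tau_j$. For positive $a,\eps,\eta$, let $A_\eps$ be the matrix of the following system, whose first coordinate is $y$:
\begin{align*}
\dot y&=-ay-\textstyle\sum_{j=1}^Jw_jz_j+\xi_1,\\
\dot z_j&=-\kappa_jz_j+\hat z_j,&\dot{\hat z}_j&=-\beta_j^2z_j-\kappa_j\hat z_j+y\quad(1\leq j\leq J),\\
\dot\xi_1&=-\eta\xi_1+\eps\xi_2,&\dot\xi_2&=-\eps\xi_1-\eta\xi_2+\eps y .
\end{align*}
For $D\in\Dn$, the characteristic polynomial of $A_\eps-D$ is $(Yq_0-\eps^2)\prod_{j=1}^Jq_j$, where
\begin{gather*}
q_0=(s+a_0)(s+b_0)+\eps^2,\qquad q_j=(s+a_j)(s+b_j)+\beta_j^2,\\
Y=s+a+d_1+\textstyle\sum_{j=1}^Jw_j/q_j .
\end{gather*}
The numbers $a_0,b_0\geq\eta$ and $a_j,b_j\geq\kappa_j$ include the entries of $D$. For $j\geq1$ and real $\nu$ we have $|q_j(\ii\nu)|\geq\min\{\kappa_j^2,2\kappa_j\beta_j\}$. We can therefore fix $a$ so that $\re Y(\ii\nu)\geq2$ for all $\nu$ and $D$. These bounds extend to $\re s\geq0$, because $\re s$ can be absorbed into $D$.

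\emph{Step 2: stability.} For real $\nu\neq0$,
\[
\frac{\im Y(\ii\nu)}\nu=1-\sum_{j=1}^Jw_jf_j,\qquad
\frac1{f_j}=\frac{(a_jb_j+\gamma_j)^2}{a_j+b_j}+\nu^2(a_j+b_j),\qquad\gamma_j:=\beta_j^2-\nu^2 .
\]
For small $\nu$ we have $0\leq\gamma_j\leq3\kappa_j^2$. The derivative of the first term of $1/f_j$ in $a_j$ is then
\[
(a_jb_j+\gamma_j)(a_jb_j+2b_j^2-\gamma_j)/(a_j+b_j)^2\geq0,
\]
and the same holds for $b_j$. So $f_j$ is largest at $a_j=b_j=\kappa_j$, where it equals $\beta_j^{-1}\im\big(v_j/(1+v_j\nu^2)\big)$. Let $Y_0$ denote $Y$ for $D=0$. Expanding in $\nu^2$ and using~\eqref{eq:mom}, we find that for small $\nu$ and all~$D$,
\begin{equation}\label{eq:flat}
\frac{\im Y(\ii\nu)}\nu\geq\frac{\im Y_0(\ii\nu)}\nu=O(\nu^{2J}).
\end{equation}
For $J=0$ this is trivial.

Suppose that $A_\eps-D$ has an eigenvalue with nonnegative real part. After adding that real part to~$D$, we may assume that the eigenvalue is $\ii\nu$. Then $q_0=\eps^2/Y$, so $|q_0|\leq\eps^2/2$. This forces $0<\nu^2\leq3\eps^2/2$. Taking imaginary parts and using~\eqref{eq:flat} gives, for small $\eps$,
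\[
2\eta\leq a_0+b_0=-\frac{\eps^2\im Y}{\nu|Y|^2}\leq C_1\eps^{2J+2},
\]
with $C_1>0$ independent of $\eps,\eta,D$. From now on we set $\eta:=C_1\eps^{2J+2}$, which makes this impossible. Thus, for some $C_2$ and all small $\eps>0$,
\begin{equation}\label{eq:A}
A:=\eta^{-1}(A_\eps-\eta I)\in\cA(n,C_2/\eta).
\end{equation}

\emph{Step 3: the slow dynamics.} The matrix $B(\eps,d):=A_\eps-\eta I-dE$ is polynomial in $(\eps,d)$. With $\xi$ listed last, $B(0,d)=\begin{bmatrix}F&G\\0&0\end{bmatrix}$, where $F$ is Hurwitz by Step~1. For $(\eps,d)$ near the origin, let $\Pi$ be the spectral projection of $B$ for its two eigenvalues near zero. It is real, and it is analytic in $(\eps,d)$ because it is a contour integral of the resolvent. Put
\[
V:=\Pi\begin{bmatrix}0\\I_2\end{bmatrix},\qquad W:=\big([\,0\ \ I_2\,]V\big)^{-1}[\,0\ \ I_2\,]\Pi .
\]
Then $\Pi=VW$ and $WV=I_2$. At $\eps=0$ we have $V=\begin{bmatrix}-F^{-1}G\\I_2\end{bmatrix}$ and $W=[\,0\ \ I_2\,]$, so $WB=0$ and $BV=0$. Hence $WBV=\eps S$ with $S$ analytic, and
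\[
S(0,d)=W\,\partial_\eps B\,V\big|_{\eps=0}=\begin{bmatrix}0&1\\-\Omega(d)^2&0\end{bmatrix},\qquad\Omega(d)^2=1-\frac1{Y_0(0)+d}.
\]
Also $e^{tB}=Ve^{t\eps S}W+O(e^{-ct})$ for some $c>0$, uniformly near the origin.

Let $\sigma\pm\ii\psi$, with $\psi>0$, be the eigenvalues of $S$. We claim that $\eps\sigma=O(\eta)$. The number $s=\chi+\ii\nu:=\eta+\eps(\sigma+\ii\psi)=O(\eps)$ is an eigenvalue of $A_\eps-dE$. It satisfies $(s+\eta)^2+\eps^2=\eps^2/(Y_0(s)+d)$, and taking imaginary parts gives
\[
2(\chi+\eta)=-\frac{\eps^2}{|Y_0(s)+d|^2}\cdot\frac{\im Y_0(s)}\nu .
\]
As $Y_0$ is real on the real axis, $\im Y_0(s)/\nu$ is a smooth function of $(\chi,\nu)$ near zero. By~\eqref{eq:flat} it is $O(\nu^{2J}+|\chi|)$. Thus $|\chi|=O(\eta+\eps^2|\chi|)$, and the claim follows.

The matrix $\Theta:=(S-\sigma I)/\psi$ is analytic in $(\eps,d)$ and satisfies $\Theta^2=-I$. At the quarter period $t=\pi/(2\eps\psi)$ we therefore have
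\begin{equation}\label{eq:quarter}
e^{tB}=e^{O(\eta/\eps)}\,V\Theta W+O(e^{-c/\eps}),
\end{equation}
where the first exponential on the right is a positive scalar.

\emph{Step 4: resonance.} Let primes refer to $d'=d+\delta$. The nonzero eigenvalues of $V\Theta WV'\Theta'W'$ are those of the $2\times2$ matrix
\[
X:=\Theta\,(WV')\,\Theta'\,(W'V).
\]
This matrix is analytic in $(\eps,d,\delta)$ and equals $-I$ at $\delta=0$. So $X=-I-\delta Z$ with $Z$ analytic. At $\eps=0$ we have $X=-\diag\big(\Omega(d')/\Omega(d),\ \Omega(d)/\Omega(d')\big)$. Hence $Z(0,0,0)=\diag(k_0,-k_0)$, where $k_0>0$ is the derivative of $\log\Omega$ at zero. By continuity there is $d_0>0$ such that $\rho(X)\geq1+k_0\delta/2$ whenever $0\leq d<d'\leq d_0$ and $\eps$ is small.

On bounded sets of $n\times n$ matrices, the spectrum is H\"older continuous with exponent $1/n$. So~\eqref{eq:quarter} gives, for the two quarter periods $t,t'$,
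\[
\rho(e^{tB}e^{t'B'})\geq e^{-O(\eta/\eps)}(1+k_0\delta/2)-O(e^{-c/(n\eps)}).
\]
For a suitable $C_3$ and all small $\eps$, this exceeds one as soon as $\delta\geq C_3\eta/\eps$. By~\eqref{eq:rho}, no measure is then negative on both $B$ and $B'$. Since $B=\eta(A-\eta^{-1}dE)$, the matrix~\eqref{eq:A} satisfies $N_1(A)\geq d_0\eps/(C_3\eta)$.

For large $L$, choose $\eps$ so that $C_2/\eta=L$. Then $\eps$ has order $L^{-1/(n-1)}$, which proves the bound. For bounded $L$ it follows by decreasing $c_n$.
\end{IEEEproof}

\begin{Corollary}\label{cor:theta}
There are absolute constants $c,C,L_0>0$ such that
\[
L^{crn}\leq N(n,r,L)\leq L^{Crn}\quad\text{whenever }n\geq3,\ 2\leq r\leq n\text{ and }L\geq L_0 .
\]
\end{Corollary}

\begin{IEEEproof}
Theorem~\ref{thm:upper} gives the upper bound, and Theorem~\ref{thm:lower} gives the lower bound for $n\geq1000$. For smaller $n$ the product $rn$ is bounded, and $N(n,r,L)\geq N(3,1,L)\geq c_3\sqrt L$ by Theorem~\ref{thm:onelow}.
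\end{IEEEproof}

\section{Conclusion}\label{sec:con}

Allowing several matrix measures turns the test of~\cite{OM} into one that is complete for additively $D$-stable matrices with a uniform margin. For $n\geq3$ and a small relative margin $1/L$, the worst-case cost is $L^{\Theta(n^2)}$ measures. In high dimensions, an overshoot of $L^{n/100}$ does not change the order of this exponent. The exponential dependence on the dimension appears as soon as two coordinates are damped, and it is absent when only one is.

Several questions remain. The constants in Corollary~\ref{cor:theta} are far apart, and we do not know the sharp one. For $r=1$ and fixed $n$, the exact power of $L$ is open; for $n=3$ it lies between $1/2$ and $1$. It would also be useful to identify interaction graphs on which polynomially many measures always suffice.

\end{document}
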